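\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ex}{Example}[section]
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\title{A One-Step Stability Proof for Anytime Control with Markovian
Processor Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Quevedo, Ma and Gupta for
sequence-based anytime control. The plant has a Lyapunov function, with an
integrable initial bound, which contracts by a factor $\rho<1$ under feedback
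and grows by at most a factor $\alpha$ under zero input. Processor availability
is a Markov chain which starts at zero and is independent of the initial state.
The theorem gives stochastic stability if
$\Omega=\alpha\E\{\rho^{\Delta-1}\}<1$, where $\Delta$ is the return time to an
empty buffer. We multiply the Lyapunov function by an explicit weight which
depends on the time left until the buffer is empty. The mean of the product
decreases at every step, and the theorem follows by telescoping. No sampled
Markov process, sum over cycles or matrix analysis is needed. The constant
obtained is the best possible under these hypotheses.
\end{abstract}

\section{Introduction}
A controller which shares its processor with other tasks may at times be unable
to compute a plant input. The anytime algorithm of Quevedo and Gupta~\cite{QG}
guards against this by using spare processor time to fill a buffer with future
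inputs. Quevedo, Ma and Gupta~\cite{QMG} analyzed the algorithm when the number
of inputs computed per step is a Markov chain. They assume that a Lyapunov
function $V$ contracts by $\rho<1$ under feedback and grows by at most $\alpha$
under zero input. Their main result, \cite[Theorem~5.3]{QMG}, bounds the
expected total cost whenever $\Omega\eq\alpha\E\{\rho^{\Delta-1}\}<1$. Here
$\Delta$ is the time between two consecutive instants at which the buffer is
empty.

Two methods have been used for results of this type. The first cuts the
trajectory into cycles at these random instants. It proves decay from cycle to
cycle, estimates the cost within a cycle, and sums over the cycles. This is the
method of~\cite{QMG}, of the event-triggered extension~\cite{QGMY}, and of Liu
\emph{et al.}~\cite{LQLV}, who recover the condition $\Omega<1$ within a more
general network model. The second method, applied by Dang, Ling and
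Quevedo~\cite{DLQ} to i.i.d.\ availability, models the loop as a Markov jump
system. It obtains Lyapunov weights from the Schur stability of a matrix, which
must then be related to $\Omega$.

In this note, we replace both constructions by a formula. Let $D(k)$ be the
number of steps from time $k$ until the buffer is empty. We show that the mean
of
\begin{equation*}
  \big(1-\Omega+(\alpha-\rho)\rho^{D(k)}\big)\,V(x(k))
\end{equation*}
drops by at least $(1-\Omega)(1-\rho)\E\{V(x(k))\}$ at every step. The check
takes one line when the buffer is empty and one line when it is not, and summing
over $k$ proves the theorem. The weight depends on the future, but this is
harmless, since it appears only in the analysis.

As in~\cite{QMG}, the availability chain starts at zero and is independent of
the initial state, which satisfies a moment condition. We do not need the chain
to be irreducible or aperiodic. The numerator $1+\alpha-\rho$ in the bound
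of~\cite{QMG} becomes $1+\alpha-\rho-\Omega$, which cannot be reduced. This
gives the strict inequality stated in~\cite{QMG} except in two degenerate cases
($\Omega=0$, or zero initial state), where we show that equality can occur.

Sections~\ref{sec:plant} to~\ref{sec:markov} describe the plant, the algorithm
and the availability model. Section~\ref{sec:stability} proves the theorem, and
Section~\ref{sec:previous} compares the proof with earlier ones.
Section~\ref{sec:noise} applies the same weight to Lipschitz plants with noise.
Section~\ref{sec:case} shows that the constant is attained, and
Section~\ref{sec:conclusions} concludes.

\paragraph*{Notation}
We use $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm is
$|\cdot|$, and $\mathbf{0}_p$ is the origin of $\R^p$. The class
$\mathscr{K}_\infty$ consists of the increasing bijections of $\R_{\geq0}$.
Probability and expectation are written $\Prob$ and $\E$, and all maps are
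Borel. We set $\inf\emptyset=\infty$, $0^0=1$, and $\rho^\infty=0$ for
$\rho\in[0,1)$. Results of other papers are numbered as in their arXiv versions.

\section{Plant Model and Control Policy}
\label{sec:plant}
The plant has state $x(k)\in\R^n$, input $u(k)\in\R^p$ and dynamics
\begin{equation}
  \label{eq:plant}
  x(k+1)=f(x(k),u(k)),\quad k\in\N_0,
\end{equation}
where $x(0)$ may be random. A stabilizing policy $\kappa\colon\R^n\to\R^p$ is
given. We write $\bar f(x)\eq f(x,\kappa(x))$, and $\bar f^j$ for the $j$-th
iterate of $\bar f$.

\begin{ass}
\label{ass:clf}
For some $V\colon\R^n\to\R_{\geq0}$, $\varphi_1,\varphi_2\in\mathscr{K}_\infty$
and $\rho\in[0,1)$,
\begin{equation*}
  \varphi_1(|x|)\leq V(x)\leq\varphi_2(|x|),\qquad
  V(\bar f(x))\leq\rho V(x),\qquad\forall x\in\R^n.
\end{equation*}
\end{ass}

Let $N(k)\in\{0,1,\dots,\Lambda\}$ be the number of inputs which the processor
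can compute during step $k$. The \emph{baseline algorithm} applies
$u(k)=\kappa(x(k))$ if $N(k)\geq1$, and $u(k)=\mathbf{0}_p$ otherwise.

\section{The Sequence-based Anytime Algorithm}
\label{sec:algorithm}
Algorithm A$_1$ of~\cite{QG,QMG} keeps a buffer of $\Lambda$ vectors in $\R^p$,
all initially zero. If $N(k)\geq1$, then the buffer is overwritten with the
values $\kappa(\bar f^j(x(k)))$, $0\leq j<N(k)$, followed by zeros. If $N(k)=0$,
then its first entry is dropped and a zero is appended. In both cases, $u(k)$ is
the first entry after the update. The number $\lambda(k)$ of computed values in
the buffer obeys $\lambda(-1)=0$ and
\begin{equation}
  \label{eq:lambda}
  \lambda(k)=
  \begin{cases}
    N(k)&\text{if $N(k)\geq1$,}\\
    \max\{\lambda(k-1)-1,0\}&\text{if $N(k)=0$.}
  \end{cases}
\end{equation}
We call the buffer \emph{empty} if $\lambda(k)=0$.

At every time $k$, the buffer holds $\kappa(\bar f^j(x(k)))$,
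$0\leq j<\lambda(k)$, followed by zeros. Indeed, this is true after an
overwrite. A shift preserves it, because either the buffer was already empty or
$x(k)=\bar f(x(k-1))$. In particular,
\begin{equation}
  \label{eq:input}
  u(k)=
  \begin{cases}
    \kappa(x(k))&\text{if $\lambda(k)\geq1$,}\\
    \mathbf{0}_p&\text{if $\lambda(k)=0$.}
  \end{cases}
\end{equation}

\section{Markov Chain Model}
\label{sec:markov}
\begin{ass}
\label{ass:markov}
The sequence $N(0),N(1),\dots$ is a homogeneous Markov chain with $N(0)=0$,
independent of $x(0)$.\footnote{The independence is tacit in~\cite{QMG}, where
it is used in the proof of Lemma~5.2. That paper also assumes irreducibility and
aperiodicity.}
\end{ass}

Define the time left until the buffer is empty by
\begin{equation*}
  D(k)\eq\inf\{j\in\N_0\colon\lambda(k+j)=0\}.
\end{equation*}
Then $D(0)=0$, and $\Delta\eq1+D(1)$ is the first return time to an empty
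buffer, called $\Delta_0$ in~\cite{QMG}. The quantity in the stability condition
of~\cite{QMG} is
\begin{equation}
  \label{eq:Omega}
  \Omega\eq\alpha\sum_{j\in\N}\Prob\{\Delta=j\}\rho^{j-1}
  =\alpha\,\E\big\{\rho^{D(1)}\big\}\in[0,\alpha],
\end{equation}
where $\alpha\geq0$ is the open-loop growth factor of
Assumption~\ref{ass:growth} below.

Let $\F_k$ be the $\sigma$-field generated by $x(0),N(0),\dots,N(k)$. Both
$x(k)$ and $\lambda(k)$ are $\F_k$-measurable. We use the Markov property only
once, at a deterministic time.

\begin{lem}
\label{lem:restart}
Under Assumption~\ref{ass:markov}, for each $k\in\N_0$ we have
$\alpha\,\E\{\rho^{D(k+1)}\,|\,\F_k\}=\Omega$ on the event $\{\lambda(k)=0\}$.
\end{lem}
\begin{IEEEproof}
On this event $N(k)=\lambda(k)=0$, just as at time $0$. Given $\F_k$, the
sequence $N(k+1),N(k+2),\dots$ therefore has the law of $N(1),N(2),\dots$.
By~\eqref{eq:lambda}, $D(k+1)$ is the same function of the first sequence as
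$D(1)$ is of the second.
\end{IEEEproof}

\section{Stability Analysis}
\label{sec:stability}
The stability notion and the remaining assumption are those of~\cite{QMG}.

\begin{defn}
The loop is \emph{stochastically stable} if
$\sum_{k=0}^\infty\E\{\varphi(|x(k)|)\}$ is finite for some
$\varphi\in\mathscr{K}_\infty$.
\end{defn}

\begin{ass}
\label{ass:growth}
The constant $\alpha\geq0$ satisfies $V(f(x,\mathbf{0}_p))\leq\alpha V(x)$ for
all $x\in\R^n$. Moreover, $\E\{\varphi_2(|x(0)|)\}<\infty$.
\end{ass}

\subsection{Stability with Algorithm A$_1$}
Write $V_k\eq V(x(k))$. By~\eqref{eq:input} and Assumptions~\ref{ass:clf}
and~\ref{ass:growth},
\begin{equation}
  \label{eq:gain}
  V_{k+1}\leq a_kV_k,\qquad
  a_k\eq
  \begin{cases}
    \rho&\text{if $\lambda(k)\geq1$,}\\
    \alpha&\text{if $\lambda(k)=0$.}
  \end{cases}
\end{equation}
In particular, every $V_k$ is integrable.

\begin{theorem}
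\label{thm:main}
Let Assumptions~\ref{ass:clf}--\ref{ass:growth} hold and let $\Omega<1$. Then
Algorithm A$_1$ gives a stochastically stable loop, and
\begin{equation}
  \label{eq:main}
  \sum_{k=0}^\infty\E\big\{\varphi_1(|x(k)|)\big\}
  \leq\frac{1+\alpha-\rho-\Omega}{(1-\Omega)(1-\rho)}\,
  \E\big\{\varphi_2(|x(0)|)\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put
\begin{equation}
  \label{eq:weight}
  c_k\eq1-\Omega+(\alpha-\rho)\rho^{D(k)},\qquad
  \varepsilon\eq(1-\Omega)(1-\rho).
\end{equation}
The weight $c_k$ lies between $1-\Omega$ and $c_0=1+\alpha-\rho-\Omega$. Both
are positive, since $\Omega<1$ and $\Omega\leq\alpha$.

If $\lambda(k)\geq1$, then $D(k)=D(k+1)+1$, so that
\begin{equation*}
  \rho\,c_{k+1}=\rho(1-\Omega)+(\alpha-\rho)\rho^{D(k)}=c_k-\varepsilon.
\end{equation*}
If $\lambda(k)=0$, then $c_k=c_0$, and Lemma~\ref{lem:restart} gives
\begin{equation*}
  \alpha\,\E\{c_{k+1}\,|\,\F_k\}=\alpha(1-\Omega)+(\alpha-\rho)\Omega
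  =\alpha-\rho\Omega=c_k-\varepsilon.
\end{equation*}
Thus $\E\{a_kc_{k+1}-c_k\,|\,\F_k\}=-\varepsilon$ in both cases. Since $V_k$ is
$\F_k$-measurable, \eqref{eq:gain} yields
\begin{equation}
  \label{eq:drift}
  \E\{c_{k+1}V_{k+1}\}\leq\E\{a_kc_{k+1}V_k\}
  =\E\{c_kV_k\}-\varepsilon\,\E\{V_k\}.
\end{equation}
Telescoping gives $\varepsilon\sum_{k=0}^\infty\E\{V_k\}\leq c_0\E\{V_0\}$.
The bounds $\varphi_1(|x|)\leq V(x)\leq\varphi_2(|x|)$ now
give~\eqref{eq:main}.
\end{IEEEproof}

The weight can be read as follows. While the buffer is not empty, $V_k$
contracts and $\rho^{D(k)}V_k$ does not increase. When the buffer is empty,
$V_k$ may grow, but $\rho^{D(k)}V_k$ contracts in the mean by the factor
$\Omega$. The coefficients in~\eqref{eq:weight} combine these two quantities so
that the guaranteed decrease is the same in both cases.

If $\Omega>0$ and $x(0)$ is not almost surely zero, then~\eqref{eq:main} implies
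\begin{equation}
  \label{eq:strict}
  \sum_{k=0}^\infty\E\big\{\varphi_1(|x(k)|)\big\}
  <\frac{1+\alpha-\rho}{(1-\Omega)(1-\rho)}\,
  \E\big\{\varphi_2(|x(0)|)\big\},
\end{equation}
which is the bound of \cite[Theorem~5.3]{QMG}. In the two remaining cases,
\eqref{eq:main} gives~\eqref{eq:strict} with $\leq$ in place of $<$, and the
statement in~\cite{QMG} has to be read in this way. Indeed, both sides vanish if
$x(0)=\mathbf{0}_n$. If $\Omega=0$, then the plant of
Proposition~\ref{prop:sharp} gives equality.

Inequality~\eqref{eq:drift} also provides a rate of decay. For $\Omega<1$, let
$m$ and $M$ be the smaller and the larger of $1-\Omega$ and $c_0$, and put
$\gamma\eq1-\varepsilon/M\in[0,1)$.

\begin{coro}
\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation*}
  \E\{\varphi_1(|x(k)|)\}\leq(M/m)\,\gamma^k\,\E\{\varphi_2(|x(0)|)\},
  \quad\forall k\in\N_0.
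\end{equation*}
\end{coro}
\begin{IEEEproof}
Since $c_k\leq M$, \eqref{eq:drift} gives
$\E\{c_{k+1}V_{k+1}\}\leq\gamma\E\{c_kV_k\}$. Iterate and use $c_k\geq m$.
\end{IEEEproof}

\subsection{Stability with the Baseline Algorithm}
Let $\tau\eq\inf\{k\in\N\colon N(k)=0\}$ and
$\Theta\eq\alpha\E\{\rho^{\tau-1}\}$. The next result corresponds to
\cite[Theorem~5.5]{QMG}.

\begin{theorem}
\label{thm:baseline}
Let Assumptions~\ref{ass:clf}--\ref{ass:growth} hold and let $\Theta<1$. Then
the baseline algorithm gives a stochastically stable loop, and~\eqref{eq:main}
holds with $\Theta$ in place of $\Omega$.
\end{theorem}
\begin{IEEEproof}
Replace~\eqref{eq:lambda} by $\lambda(k)\eq N(k)$. Then~\eqref{eq:input}
describes the baseline algorithm, and $\Delta=\tau$. The proofs of
Lemma~\ref{lem:restart} and Theorem~\ref{thm:main} apply unchanged.
\end{IEEEproof}

\section{Relationship to Previous Stability Proofs}
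\label{sec:previous}
\subsection{Proofs by Cycles}
The condition $\Omega<1$ is due to~\cite{QMG}, as are our two starting points:
the bound~\eqref{eq:gain}, and the observation that the loop restarts when the
buffer is empty. From there, the proof in~\cite{QMG} takes five steps.
\begin{enumerate}
\item The pair $(N,\lambda)$ is a Markov chain, so the times between its visits
to $(0,0)$ are i.i.d.
\item The plant state sampled at these random visits is Markovian.
\item A drift bound over one cycle is iterated by means of a theorem of
Kushner~\cite{K}.
\item The cost within a cycle is bounded by a geometric series.
\item The cycle costs are added, using nested conditional expectations and a
second geometric series.
\end{enumerate}
Liu \emph{et al.}\ \cite[Lemmas~3 and~4, Remark~2]{LQLV} replace the second and
third steps by a pathwise product over cycles. Specialized to the present model,
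theirs is the shortest earlier argument that we know. It still needs the joint
law of the successive cycles, the estimate within a cycle, and the sum over
cycles.

The proof of Theorem~\ref{thm:main} has the single inequality~\eqref{eq:drift}
in place of these steps. It never conditions at a random time, and it uses
neither the independence nor the finiteness of the cycle lengths. It also avoids
the loss in the fourth step, where a finite geometric sum is bounded by an
infinite one. This is why the constant improves.

\subsection{Proofs by Weighted Lyapunov Functions}
Mode-dependent weights with a one-step drift are standard for Markov jump
systems~\cite{CFM}, and the closest work in this respect is~\cite{DLQ}. There,
the weights solve a linear system built from the transition matrix of the
buffer. A positive solution comes from Schur stability, and a lemma on block
matrices converts Schur stability into $\Omega<1$; see
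\cite[Theorem~1, Lemma~2, Corollaries~1 and~3]{DLQ}. Our passage
from~\eqref{eq:drift} to Corollary~\ref{cor:rate} is the usual one, and the rate
has the same form as theirs. The conditional mean $\E\{c_k\,|\,\F_k\}$ is a
weight of this kind for the chain $(N,\lambda)$. Working with $c_k$ itself
makes its positivity evident and leaves no system to solve.

The form of~\eqref{eq:weight} also has precedents. Generating functions of
hitting times are a classical source of drift functions~\cite[Chapter~15]{MT}.
Exponential test functions of the time remaining until the next renewal are used
in queueing theory~\cite{BDM}. Lyapunov conditions for systems with
renewal-driven jumps were given in~\cite{HT}. Our contribution is the particular
weight~\eqref{eq:weight} and the resulting proof.

\section{Robustness to Process Noise}
\label{sec:noise}
Now let $x(k+1)=f(x(k),u(k),w(k))$ with $w(k)\in\R^n$.
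Assumptions~\ref{ass:clf} and~\ref{ass:growth}, and the map $\bar f$ used by the
algorithm, refer to the nominal model $f(x,u,\mathbf{0}_n)$. The Lipschitz
bounds below are those of \cite[Assumption~4]{QMG}.

\begin{ass}
\label{ass:noise}
The noise sequence is independent of the pair formed by $x(0)$ and the
availability chain, and $W\eq\sup_k\E\{|w(k)|\}<\infty$. For some constants
$\ell_x,\ell_u,\ell_w,\ell_V,\ell_\kappa\geq0$ and all arguments,
\begin{gather*}
  |f(x,u,w)-f(z,v,\mathbf{0}_n)|\leq\ell_x|x-z|+\ell_u|u-v|+\ell_w|w|,\\
  |V(x)-V(z)|\leq\ell_V|x-z|,\qquad
  |\kappa(x)-\kappa(z)|\leq\ell_\kappa|x-z|.
\end{gather*}
\end{ass}

The same weight gives \cite[Theorem~7.1]{QMG} with an explicit bound which is
uniform in time. The proof is in the Appendix.

\begin{theorem}
\label{thm:noise}
Let Assumptions~\ref{ass:clf}--\ref{ass:noise} hold and let $\Omega<1$. Put
$G\eq\ell_V\ell_w\big(1+\ell_u\ell_\kappa\sum_{j=1}^{\Lambda-1}\ell_x^{j-1}\big)$.
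Then, with Algorithm A$_1$,
\begin{equation*}
  \E\{\varphi_1(|x(k)|)\}\leq\frac{M}{m}
  \bigg(\gamma^k\,\E\{\varphi_2(|x(0)|)\}+\frac{GW}{1-\gamma}\bigg),
  \quad\forall k\in\N_0.
\end{equation*}
\end{theorem}

\section{Case Study}
\label{sec:case}
We return to the noise-free model. Given $\alpha\geq0$ and $\rho\in[0,1)$,
consider the scalar loop
\begin{equation}
  \label{eq:scalar}
  f(x,u)=\alpha x+u,\qquad\kappa(x)=(\rho-\alpha)x,\qquad x(0)=1.
\end{equation}
It satisfies Assumptions~\ref{ass:clf} and~\ref{ass:growth} with $V(x)=|x|$ and
$\varphi_1(s)=\varphi_2(s)=s$. Exact mean stability criteria for linear systems
with regenerative switching are known, see~\cite{OM}. Our purpose is to show
that~\eqref{eq:main} is attained for every $\alpha$, $\rho$ and availability
chain with $\Omega<1$.

\begin{prop}
\label{prop:sharp}
Let Assumption~\ref{ass:markov} hold, and apply Algorithm A$_1$
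to~\eqref{eq:scalar}. If $\Omega<1$, then~\eqref{eq:main} is an equality. If
$\Omega\geq1$, then $\sum_{k=0}^\infty\E\{|x(k)|\}=\infty$.
\end{prop}
\begin{IEEEproof}
Define $c_k$ and $\varepsilon$ by~\eqref{eq:weight}, whatever the value of
$\Omega$. The identity $\E\{a_kc_{k+1}-c_k\,|\,\F_k\}=-\varepsilon$ did not use
$\Omega<1$. Here $V_{k+1}=a_kV_k$, so~\eqref{eq:drift} holds with equality.

Suppose that $J\eq\sum_k\E\{V_k\}$ is finite. The weights are uniformly bounded,
so $\E\{c_kV_k\}\to0$, and telescoping gives $\varepsilon J=c_0\geq1-\rho>0$.
Hence $\Omega<1$ and $J=c_0/\varepsilon$. Conversely, $J$ is finite when
$\Omega<1$, by Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{ex}
Let $\Lambda=2$, with all transition probabilities equal to $1/3$. The
calculation in \cite[Example~6.1]{QMG} gives
$\Omega=\alpha(3-\rho)/(9-6\rho-\rho^2)$. For $\alpha=2$ and $\rho=1/2$, this is
$20/23$. The constant in~\eqref{eq:strict} is then $115/3$. The constant
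in~\eqref{eq:main} is $25$, which is the exact expected cost
of~\eqref{eq:scalar}.
\end{ex}

\section{Conclusions}
\label{sec:conclusions}
Weighting the Lyapunov function by the time left until the buffer is empty
reduces the stability theorem of~\cite{QMG} to a one-step inequality. Under
Assumptions~\ref{ass:clf}--\ref{ass:growth} and $\Omega<1$, this inequality
gives the optimal constant and exponential decay in the mean. Under the
additional Assumption~\ref{ass:noise}, it gives a uniform bound in the presence
of noise. The argument relies on the availability chain being in one and the
same state whenever the buffer is empty. It does not cover models with several
such states, such as that of~\cite{LQLV}.

\appendices
\section{Proof of Theorem~\ref{thm:noise}}
Set $w(t)\eq\mathbf{0}_n$ for $t<0$. We first show that
\begin{equation}
  \label{eq:noisygain}
  V_{k+1}\leq a_kV_k+d_k,\qquad
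  d_k\eq\ell_V\ell_w\bigg(|w(k)|+\ell_u\ell_\kappa
  \sum_{j=1}^{\Lambda-1}\ell_x^{j-1}|w(k-j)|\bigg).
\end{equation}
If $\lambda(k)=0$, then $u(k)=\mathbf{0}_p$, and so
$V_{k+1}\leq\alpha V_k+\ell_V\ell_w|w(k)|$.

If $\lambda(k)\geq1$, let $s\leq k$ be the time of the latest overwrite, so that
$k-s\leq\Lambda-1$. For $s\leq t\leq k$ we have $u(t)=\kappa(\hat x(t))$, where
$\hat x(t)\eq\bar f^{t-s}(x(s))$. The plant and the prediction receive the same
inputs. Hence $e(t)\eq|x(t)-\hat x(t)|$ satisfies $e(s)=0$ and
$e(t+1)\leq\ell_xe(t)+\ell_w|w(t)|$ for $s\leq t<k$, which gives
\begin{equation*}
  e(k)\leq\ell_w\sum_{j=1}^{\Lambda-1}\ell_x^{j-1}|w(k-j)|.
\end{equation*}
Comparing $x(k+1)$ with $\bar f(x(k))$, we obtain
$V_{k+1}\leq\rho V_k+\ell_V\big(\ell_u\ell_\kappa e(k)+\ell_w|w(k)|\big)$. This
proves~\eqref{eq:noisygain}. Since $\E\{d_k\}\leq GW$, every $V_k$ is
integrable.

Now enlarge each $\F_k$ by the whole noise sequence. Then $V_k$ is
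$\F_k$-measurable, and Lemma~\ref{lem:restart} remains valid by independence.
Using~\eqref{eq:noisygain} in place of~\eqref{eq:gain} in~\eqref{eq:drift}, we
find
\begin{equation*}
  \E\{c_{k+1}V_{k+1}\}\leq\E\{c_kV_k\}-\varepsilon\E\{V_k\}+MGW
  \leq\gamma\,\E\{c_kV_k\}+MGW.
\end{equation*}
Iterating this inequality and using $m\leq c_k\leq M$ and
Assumption~\ref{ass:clf} completes the proof.

\end{document}
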